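# On Unbalanced Optimal Transport: Preconditioned Gradient Methods with Cube-Root Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Unbalanced Optimal Transport (UOT) between two measures on $n$ points, with combined mass $S$, cost matrix $C$ and Kullback–Leibler penalties of weight $\tau$. Nguyen, Nguyen, Zhou and Nguyen (2023) reach error $\varepsilon$ in $\widetilde O(S\kappa)$ iterations of cost $\widetilde O(n^2)$, where $S\kappa\ge 2n$. We give a randomized gradient method that needs
$$\widetilde O\Big(1+\min\Big\{(\tau S/\varepsilon)^{1/3},\ (\|C\|_\infty S/\varepsilon)^{1/2}\Big\}\Big)$$
iterations, each of work $\widetilde O(n^2)$ and polylogarithmic parallel depth. Its output has $\widetilde O(n)$ nonzero entries. The exponent $1/3$ improves on the exponent $1$ of Sinkhorn and the exponent $1/2$ obtained by accelerating the entropic problem. For $\varepsilon\gg\tau Sn^{-3/2}$ the bound is also below the $\widetilde O(\sqrt n)$ depth of interior point methods. For standard optimal transport we obtain depth $\widetilde O(\sqrt{\|C\|_\infty/\varepsilon})$.

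## 1 Introduction

UOT compares measures of different mass by penalizing the marginals of a transportation plan instead of prescribing them (Chizat et al., 2018). This paper asks how many sequential iterations are needed to solve it, when an iteration may cost about as much as reading the cost matrix.

**Notations:** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\circ$ is the entrywise product, and $\|z\|_N^2=z^\top Nz$. For a vector $r$ and an index set $I$, we write $r(I)=\sum_{i\in I}r_i$. We put $\mathbf{KL}(x\|y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$. The symbol $\widetilde O$ hides fixed powers of the logarithmic quantity $L$ of Section 3.1. Work and depth refer to a parallel machine with real arithmetic, $\exp$, $\log$, rounding and random numbers.

**Unbalanced Optimal Transport:** Let $\mathbf a,\mathbf b\in\mathbb R^n$ be positive, with total masses $\alpha,\beta$. Put $S=\alpha+\beta$, and let $1/\kappa$ be their smallest entry. For $C\in\mathbb R_+^{n\times n}$ and $\tau>0$, the problem is
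$$\mathbf{UOT}=\min_{X\in\mathbb R_+^{n\times n}}\Big\{f(X):=\langle C,X\rangle+\tau\mathbf{KL}(X\mathbf 1\|\mathbf a)+\tau\mathbf{KL}(X^\top\mathbf 1\|\mathbf b)\Big\}.$$

**Definition 1.** A matrix $X\ge0$ is an *$\varepsilon$-approximate plan* if $f(X)\le\mathbf{UOT}+\varepsilon$.

### 1.1 Open Problems and Motivation

**Iteration counts of gradient methods:** Sinkhorn needs $\widetilde O(\tau S/\varepsilon)$ iterations (Pham et al., 2020). The main theorem of Nguyen et al. (2023) gives $O(S\kappa\log(\tau nS/\varepsilon))$ iterations for their method GEM-UOT. This bound is at least linear in $n$ and grows when one atom is light. Accelerated methods for entropic UOT have been studied by Genans (2026), among others. The entropic problem has condition number about $\tau S/\varepsilon$, so acceleration alone leads to $(\tau S/\varepsilon)^{1/2}$.

**What an iteration may do:** Sequential flow algorithms now solve transportation problems, including those with separable convex costs, in almost linear or nearly linear time (van den Brand et al., 2021; Chen et al., 2022; Wice, 2026). A whole solver therefore fits inside one "iteration of cost $\widetilde O(n^2)$". To keep the count meaningful, we require each iteration to have polylogarithmic depth, as a Sinkhorn step does. Jambulapati et al. (2019) use this measure and obtain depth $\widetilde O(\|C\|_\infty/\varepsilon)$ for standard optimal transport (OT).

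**The square-root bounds:** In this measure, the best high-accuracy bound we know is $\widetilde O(\sqrt n)$. It comes from interior point methods (Lee and Sidford, 2014; van den Brand et al., 2025) and carries over to UOT (Appendix B). Algebraic matching algorithms have smaller depth, but on these instances they need far more work. At $\varepsilon=\tau S/n$, acceleration and interior point methods both give $\sqrt n$. We obtain $n^{1/3}$.

### 1.2 Contributions

- We solve UOT in the number of iterations stated in the abstract (Theorem 9). The dependence on $\kappa$ is polylogarithmic, $\tau$ is unrestricted, and the plan is provably sparse.
- The main tool is a gradient method for weighted fractional matching with depth $\widetilde O(\delta^{-1/2})$, where $\delta$ is the error relative to the total capacity (Theorem 8). It is preconditioned by the Laplacian of the current flow.
- For standard OT we reduce the depth $\widetilde O(\|C\|_\infty/\varepsilon)$ to its square root (Corollary 11).

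The gain is in iterations and depth. We do not improve the sequential time of flow algorithms, nor the bound $\sqrt n$ when $\varepsilon\le S\min\{\tau n^{-3/2},\|C\|_\infty/n\}$.

**Paper Organization:** Section 2 collects background. Section 3 develops the algorithm and proves the main theorem. Section 4 treats standard OT, and Section 5 concludes.

## 2 Background

### 2.1 Optimality Conditions and Entropic UOT

Regard the rows and columns as the $2n$ vertices of a complete bipartite graph. Write $a_v$ for the mass of vertex $v$, and $r=AX$ for the vector of all marginals of $X$. Section 3.1 reduces to $\tau=1$, which we assume here. The *potential* of $X$ and its *slacks* are
$$z_v=\log(r_v/a_v),\qquad s_{ij}(z)=C_{ij}+z_i+z_j .$$
Thus $s(z)=\nabla f(X)$. An optimal plan $X^*$ has positive marginals $r^*$. Its potential satisfies $s(z^*)\ge0$, with equality on the support of $X^*$. Moreover $\|X^*\|_1\le S/2$ (Nguyen et al., 2023, Section 3.2).

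For $\theta>0$ and a positive matrix $\Pi$, let $X^\theta$ minimize $f(X)+\theta\mathbf{KL}(X\|\Pi)$. Its potential $z^\theta$ satisfies
$$X^\theta_{ij}=\Pi_{ij}\exp(-s_{ij}(z^\theta)/\theta).\tag{1}$$

### 2.2 Known Tools

**(F1)** (Peng and Spielman, 2014.) A symmetric diagonally dominant system with $k$ nonzeros and condition number $K$ can be solved to relative error $\epsilon$, with high probability, in depth $\operatorname{polylog}(kK/\epsilon)$ and work $k\operatorname{polylog}(kK/\epsilon)$.

**(F2)** (Indyk, 2006.) Let $\xi^1,\dots,\xi^k$ have independent standard Cauchy entries. For a fixed vector $u$, the median of the numbers $|\xi^i\cdot u|$ is within a factor $2$ of $\|u\|_1$ with probability $1-e^{-\Omega(k)}$.

**(F3)** (Altschuler et al., 2017, Lemma 7.) Let $X\ge0$, and let $r'\ge0$ have equal row and column totals. In $O(n^2)$ work and $O(\log n)$ depth one finds $Y\ge0$ with $AY=r'$ and $\|Y-X\|_1\le2\|AX-r'\|_1$.

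## 3 Complexity Analysis of Approximating UOT

Section 3.2 gives a primal–dual scheme that we use twice. In Section 3.3 it locates $z^*$ to accuracy $H$ in $\widetilde O(1/H)$ iterations. In Section 3.4 it solves a linear problem with cost range $H$ in $\widetilde O(\sqrt{H/\varepsilon})$ iterations. Section 3.5 combines the two at $H\approx\varepsilon^{1/3}$.

### 3.1 List of Quantities and Assumptions

We assume $\varepsilon<\tau S$, since otherwise $X=0$ suffices. Put
$$L=1+\log(S\kappa)+\log(\tau S/\varepsilon)\ge\log n .$$
A positive number is *moderate* if it lies in $e^{\pm O(L)}$. An error is *negligible* if it is at most $e^{-cL}$ for a constant $c$ that we may choose.

Dividing the masses by $S$, the costs by $\tau$ and $\varepsilon$ by $\tau S$, we take $\tau=S=1$ in the proofs. It suffices to reach error $O(\varepsilon)$.

We may also assume $\|C\|_\infty=O(L)$. To see this, cap the costs at $\Theta=2\log(2n^2/\varepsilon)$, which does not raise the optimum. At a capped entry of value $t$, the partial derivative of the capped objective is at least $\Theta+2\log t$. Setting that entry to zero therefore raises the objective by at most $2e^{-\Theta/2}=\varepsilon/n^2$. Once all capped entries are zero, the two objectives agree.

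### 3.2 Gradient Extrapolation with Load Control

In this section $A$ is any $0/1$ matrix with $E$ columns and between one and four ones per column. Its rows are *resources* with moderate capacities $m_i$, and $\log E=O(L)$. We call $A\phi$ the *load* of $\phi\ge0$.

Entropic steps are stable only while loads are bounded. We enforce this with a weighted form of the usual parallel greedy rule for maximal fractional matchings.

**Lemma 2.** Let $\tilde\phi,\varsigma\in\mathbb R^E$ be positive, with $\varsigma$ moderate and $\varsigma_e\log\tilde\phi_e\le e^{O(L)}$. Let $\epsilon$ be moderate. In depth $\widetilde O(1)$ and work $\widetilde O(E)$ one finds $w,p\ge0$ such that $\phi_e=\tilde\phi_ee^{-w_e/\varsigma_e}$ satisfies
$$A\phi\le17m,\qquad w\le A^\top p+\epsilon,\qquad m\cdot p\le w\cdot\phi .$$

*Proof.* Put $\mu=\min_im_i/E$. Choose a moderate $\vartheta_0$ with $\tilde\phi_ee^{-\vartheta_0/\varsigma_e}\le\mu$ for all $e$, and start from these values. Run stages $\vartheta=\vartheta_0/2,\vartheta_0/4,\dots$ until $\vartheta\le\epsilon$. A stage repeats the following two steps $O(L)$ times.

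1. Each unfrozen column sets $\phi_e\leftarrow\min\{\tilde\phi_ee^{-\vartheta/\varsigma_e},\,2\phi_e+\mu\}$.
2. Each unfrozen resource with load at least $8m_i$ sets $p_i=2\vartheta$ and is frozen, together with its columns.

Resources that never freeze get $p_i=0$. No load exceeds $2\cdot8m_i+m_i$.

A column that is unfrozen at the end of a stage has reached its cap, since otherwise the doublings would have frozen it. So a column frozen by resource $i$ in stage $\vartheta$ has $w_e\le2\vartheta=p_i$, and a column that never freezes has $w_e\le\epsilon$.

If resource $i$ freezes in stage $\vartheta$, all its columns have $w_e\ge\vartheta$. They contribute at least $8m_i\vartheta=4m_ip_i$ to $w\cdot\phi$. Summing over $i$ counts each column at most four times. ∎

The scheme below is the Bregman primal–dual method of Chambolle and Pock (2016), with Lemma 2 inserted. Fix costs $c$, moderate temperatures $\theta_e$, a positive definite matrix $N$ and $\rho\in\{0,1\}$. Let $g$ be convex and $\rho$-strongly convex for $\|\cdot\|_N$. Put
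$$D(\phi,\phi')=\sum_e\theta_e\mathbf{KL}(\phi_e\|\phi'_e),\qquad \mathcal L(\phi,z)=c\cdot\phi+\rho D(\phi,\Pi)+z\cdot A\phi-g(z).$$
Let $T$ be a positive integer such that
$$\sum_e\frac{\phi_e(A^\top u)_e^2}{\theta_e}\le T^2\|u\|_N^2\quad\text{for all $u$ and all $\phi\ge0$ with }A\phi\le34m.\tag{2}$$
Start from $z_0$ and from $\phi_0=\phi_{-1}>0$ with $A\phi_0\le m$. With $q=T/(T+\rho)$ and $\delta_t=\phi_t-\phi_{t-1}$, iterate
$$z_t=\arg\max_z\Big\{z\cdot A(\phi_{t-1}+q\delta_{t-1})-g(z)-\tfrac T2\|z-z_{t-1}\|_N^2\Big\},$$
$$\tilde\phi_t=\arg\min_\phi\big\{(c+A^\top z_t)\cdot\phi+\rho D(\phi,\Pi)+TD(\phi,\phi_{t-1})\big\}.$$
Then obtain $\phi_t,w_t,p_t$ from Lemma 2 with $\varsigma=(T+\rho)\theta$ and negligible $\epsilon$.

**Lemma 3.** Fix $\phi\ge0$ and $z$ in the domain of $g$, and put
$$\Psi_t=(T+\rho)\big(D(\phi,\phi_t)+\tfrac12\|z-z_t\|_N^2\big)-(z-z_t)\cdot A\delta_t+TD(\phi_t,\phi_{t-1}).$$
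Then $\Psi_t\ge TD(\phi,\phi_t)$ and
$$\mathcal L(\phi_t,z)-\mathcal L(\phi,z_t)+w_t\cdot(\phi_t-\phi)\le q\Psi_{t-1}-\Psi_t .\tag{3}$$

*Proof.* For scalars, $\mathbf{KL}(x\|y)\ge(x-y)^2/(2x+2y)$. Cauchy–Schwarz and (2), applied to $\phi_t+\phi_{t-1}$, therefore give
$$|u\cdot A\delta_t|\le\tfrac T2\|u\|_N^2+TD(\phi_t,\phi_{t-1}).\tag{4}$$
This proves the lower bound on $\Psi_t$.

The vector $\phi_t$ exactly minimizes the primal step with $w_t$ added to the costs. Add the three-point inequalities of the two steps. The left side of (3) is then at most
$$\begin{aligned}&TD(\phi,\phi_{t-1})-(T+\rho)D(\phi,\phi_t)-TD(\phi_t,\phi_{t-1})\\&+\tfrac T2\|z-z_{t-1}\|_N^2-\tfrac{T+\rho}2\|z-z_t\|_N^2-\tfrac T2\|z_t-z_{t-1}\|_N^2+(z-z_t)\cdot A(\delta_t-q\delta_{t-1}).\end{aligned}$$
The last term equals
$$(z-z_t)\cdot A\delta_t-q(z-z_{t-1})\cdot A\delta_{t-1}+q(z_t-z_{t-1})\cdot A\delta_{t-1}.$$
Bounding its third summand by (4) gives (3). ∎

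In our two applications the dual step is computed by coordinatewise bisection or by (F1). The computed point is the exact step for a negligibly perturbed linear term. All iterates and comparison points have norm at most $e^{O(L)}$, so this adds only negligible terms to (3). We omit such terms below.

### 3.3 Properties of Entropic UOT

The next lemma follows from a layering argument of the kind used for approximate matchings.

**Lemma 4.** Let $H\le1$ and the entries of $\Pi$ be moderate. There is a constant $c_0>0$ such that $\theta\le c_0H^2/L^2$ implies $\|z^\theta-z^*\|_\infty\le H$.

*Proof.* If $X^\theta_{ij}>1$, then $s_{ij}(z^\theta)>0$. Hence (1) gives $X^\theta_{ij}\le\max\{1,\Pi_{ij}\}$, and so $z^\theta\le O(L)$ and $s(z^\theta)\ge-O(\theta L)$. Since $C\le O(L)$, also $z^\theta\ge-O(L)$. The same reasoning applies to $z^*$. All marginals of both plans thus lie in $[e^{-cL},e^{cL}]$ for some constant $c$.

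Put $\eta=c'\theta L$ for a large constant $c'$. For each of the two plans, all slacks are at least $-\eta$, and the entries with slack above $\eta$ have total mass at most $He^{-cL}/8$. For small $c_0$ we have $\eta\le H/4$.

Let $X,X'$ be the two plans in either order, with marginals $r,r'$ and potentials $z,z'$. Put $\Delta=z-z'$. For $h\ge H/2$, let $I_h$ be the set of rows with $\Delta_i\ge h$, and let $J$ be the set of columns with $\Delta_j\le2\eta-h$. Note that $\Delta_i+\Delta_j=s_{ij}(z)-s_{ij}(z')$. Apart from the small masses above, $X$ therefore sends $I_h$ into $J$, and $X'$ fills $J$ from $I_{h-4\eta}$. Also $r\le r'$ on $J$. Hence
$$e^hr'(I_h)\le r(I_h)\le r'(I_{h-4\eta})+He^{-cL}/4 .$$
If $I_h\ne\emptyset$, this gives $(1+H/4)\,r'(I_h)\le r'(I_{h-4\eta})$.

Suppose $I_H\neq\emptyset$. Iterating gives $(1+H/4)^{H/(8\eta)}\le ne^{2cL}$, which is false for small $c_0$. Exchanging the two plans, and exchanging rows with columns, completes the proof. ∎

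**Lemma 5.** In Lemma 4, let $H\le1/10$ and $\theta=c_0H^2/L^2$. Then $X^\theta$ can be computed to negligible entrywise error in depth $\widetilde O(1/H)$ and work $\widetilde O(n^2/H)$.

*Proof.* First run Sinkhorn at temperature $\theta_0=c_0/(100L^2)$. Its row update is
$$z_i=\frac{\theta_0}{1+\theta_0}\log\Big(a_i^{-1}\sum_j\Pi_{ij}e^{-(C_{ij}+z_j)/\theta_0}\Big),$$
and its column update is symmetric. Each contracts $\ell_\infty$ distances by $1/(1+\theta_0)$. By Lemma 4, $O(L^3)$ updates give $z_0$ with $\|z_0-z^*\|_\infty\le1/5$.

Now run the scheme with $\rho=1$, $c=C$, $\theta_e=\theta$ and
$$m_v=a_ve^{(z_0)_v+1},\qquad N=\operatorname{diag}(m)/8,\qquad g(z)=\sum_va_v(e^{z_v}-1)\ \text{ on }\|z-z_0\|_\infty\le1 .$$
Condition (2) holds with $T=\lceil\sqrt{544/\theta}\,\rceil$. The pair $(X^\theta,z^\theta)$ is a saddle point of $\mathcal L$, and $AX^\theta\le m$. Lemma 2 therefore gives $w_t\cdot(\phi_t-X^\theta)\ge-\epsilon\|X^\theta\|_1$. By (3),
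$$\Psi_t\le q\Psi_{t-1}+\epsilon\|X^\theta\|_1 .$$
After $O(TL)$ steps, $D(X^\theta,\phi_t)$ is negligible, and so is $\|X^\theta-\phi_t\|_\infty$. ∎

This is the usual square-root acceleration. The further gain comes from the next section.

### 3.4 Laplacian Preconditioning for Fractional Matching

Consider a bipartite graph on a vertex set $V$, with edge weights in $[0,1]$ and moderate vertex capacities $m_v$ of total $M$. A *fractional matching* is a nonnegative edge vector that respects the capacities.

Let $A$ be the unsigned incidence matrix, and let $c_e$ be minus the weight of $e$. For each $v$ add a *loop*: a column of cost $0$ with a single one, in row $v$. We picture it as an edge from $v$ to an extra vertex $0$, and put $V_0=V\cup\{0\}$. Vertex $0$ is not a row of $A$, but we write $m_0=M$ for a bound on the total loop flow. The number $E$ of columns satisfies $\log E=O(L)$. Define
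$$s(z)=c+A^\top z,\qquad \mathcal L_0(x,z)=c\cdot x+z\cdot(Ax-m),$$
$$P(x)=\max_{z\in[0,2]^V}\mathcal L_0(x,z)=c\cdot x+2\|(Ax-m)_+\|_1 .$$
Call $y\in[0,2]^V$ *feasible* if $s(y)\ge0$. For $x\ge0$ and feasible $y$,
$$\operatorname{gap}(x,y):=P(x)+m\cdot y\ge s(y)\cdot x\ge0.\tag{5}$$
For $0<G\le M$ put
$$Q(z)=\sum_ex_e(A^\top z)_e^2+\frac GM\sum_{v\in V}m_vz_v^2 .$$
We call $(x,y)$ *central at level $G$* if $x\ge0$, $y$ is feasible with moderate slacks, $\operatorname{gap}(x,y)\le G$, and
$$\sum_e\frac{\phi_e(A^\top z)_e^2}{s_e(y)}\le\frac{\Lambda M}G\,Q(z)\quad\text{for all $z$ and all $\phi\ge0$ with }A\phi\le m.\tag{6}$$
The parameter $\Lambda=L^{O(1)}\ge2$ is fixed in the proof of Theorem 8.

The reason for this definition is as follows. By (5), an optimal dual point $y^*$ satisfies $\sum_ex_e|(A^\top(y^*-y))_e|\le2G$. Such total variation bounds also underlie the sequential algorithm of Wice (2026). Here each difference is at most $4$, so $Q(y^*-y)=O(G)$. Condition (6) then permits $T\approx\sqrt{M/G}$ in (2).

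The difficulty is to restore (6) after the gap has fallen. For this we offer a bonus $\sigma$ on a set $F$ of columns. Either substantial flow appears on $F$, or most of $F$ acquires slack.

**Lemma 6.** Let $(x,y)$ be central at a moderate level $G$. Let $\sigma\le1$ be moderate, let $F$ be a set of columns, and let $\omega\ge m$ on $V_0$ have total $4M$. Put $\lambda=G\omega/(16M\sigma)$.

In depth $\widetilde O(\sqrt{M/G})$ and work $\widetilde O(E\sqrt{M/G})$ one finds $x'\ge0$, a feasible $y'$, a set $Z\subseteq V_0$ and a vector $0\le\chi\le2x'$ such that:

- (a) $\operatorname{gap}(x',y')\le G/4$;
- (b) $\chi$ is supported on $F$, and its weighted degree at each $v\in V_0$ is at most $\lambda_v$;
- (c) $s_e(y')\ge\sigma/3$ for each $e\in F$ with no end in $Z$;
- (d) if $\sigma\|\chi\|_1\le G/200$, then $\omega(Z)\le M/2$.

*Proof.* Put $\gamma=1/2000$, and note that $\sigma\lambda(V_0)=G/4$.

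*The extended problem.* For each $v\in V_0$ add a resource $v'$ of capacity $\lambda_v$, with a loop. For each $e=uv\in F$ add a copy of cost $c_e-\sigma$, which uses the resources of $e$ together with $u'$ and $v'$. A superscript $+$ denotes the extended data.

Let $y^+$ equal $y$ on the old resources and $\sigma$ on the new ones. Its slacks are $s_e(y)$ on old columns, $s_e(y)+\sigma$ on copies, and $\sigma$ on new loops. Define $N$ by
$$\|(z,\psi)\|_N^2=\gamma Q(z)+\frac\gamma\sigma\sum_v\lambda_v\psi_v^2 .$$
This matrix is diagonally dominant. Its eigenvalues are moderate, since $P(x)\le M$ forces $\|x\|_1\le3M$.

Take $\rho=0$, $g(z)=m^+\cdot z$ and $z_0=y^+$. Let $\phi_0$ be a small moderate constant on all columns. Put
$$\ell=\log(17\max_im_i^+/\phi_0)=O(L),\qquad\theta=\gamma s^+(y^+)/(2\ell),$$
with $\phi_0$ so small that $D(0,\phi_0)\le\gamma G$. For a copy of $e=uv$,
$$\frac{((A^\top z)_e+\psi_u+\psi_v)^2}{s_e(y)+\sigma}\le\frac{2(A^\top z)_e^2}{s_e(y)}+\frac{4(\psi_u^2+\psi_v^2)}\sigma .$$
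Together with (6), this gives (2) for some $T=O(\sqrt{L\Lambda M/G})$.

*Running the scheme.* Run $T$ steps. Let $\bar\phi$ be the average of the $\phi_t$, and let $\hat z$ be the average of the $z_t+p_t$. Entrywise,
$$\phi_T=\phi_0\exp\Big(-\sum_t\frac{s^+(z_t)+w_t}{T\theta}\Big)\le\phi_0e^\ell .$$
Since $w_t\le(A^+)^\top p_t+\epsilon$, we get $s^+(\hat z)\ge-\ell\theta-\epsilon\ge-\gamma s^+(y^+)$. Thus
$$(z',\psi'):=\frac{\hat z+\gamma y^+}{1+\gamma}$$
has nonnegative slacks. Because of the loops, it is itself nonnegative.

Put $y'=\min\{z',2\}$ and $Z=\{v:\psi'_v\ge\sigma/3\}$. Then $s_e(y')\ge\min\{s_e(z'),1\}$, so $y'$ is feasible and the constraints of the copies give (c). By (5), $m\cdot z'\ge m\cdot y'\ge m\cdot y-G$. Consequently
$$m\cdot y'+\lambda\cdot\psi'\le m^+\cdot\hat z+\tfrac54\gamma G.\tag{7}$$

Next solve $N(d,d')=A^+\bar\phi-m^+$. Average (3) with $\phi=0$ and $z=y^++(d,d')$, using $w_t\cdot\phi_t\ge m^+\cdot p_t$. This gives
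$$\mathcal L(\bar\phi,y^+)+m^+\cdot\hat z+\tfrac12\|(d,d')\|_N^2\le\gamma G.\tag{8}$$
Let $\chi^0$ be the flow of $\bar\phi$ on the copies, and let $\bar x$ be its flow on the old columns plus $\chi^0$. The two blocks of $A^+\bar\phi-m^+$ are
$$A\bar x-m=A\xi+\frac{\gamma G}M\,m\circ d\quad\text{with }\xi=\gamma\,x\circ A^\top d,\qquad\text{and}\qquad \varrho=\frac\gamma\sigma\,\lambda\circ d' .$$
Also $\mathcal L(\bar\phi,y^+)=\mathcal L_0(\bar x,y)-\sigma\|\chi^0\|_1+\sigma\sum_v\varrho_v$.

*The new resources.* The degrees of $\chi^0$ are at most $\lambda+\varrho$. Obtain $\chi$ by multiplying each $\chi^0_{uv}$ by $\min\{1,\lambda_u/\deg u,\lambda_v/\deg v\}$. Then (b) holds and $\|\chi^0\|_1\le\|\chi\|_1+\|\varrho\|_1$. Since $2|t|\le t^2/(2\sigma)+2\sigma$,
$$\sigma\|\chi^0\|_1-\sigma\sum_v\varrho_v\le\sigma\|\chi\|_1+\frac\gamma{2\sigma}\sum_v\lambda_vd_v'^2+\frac{\gamma G}2.\tag{9}$$

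*The old resources.* Let $\tilde\xi$ be $\xi$ truncated to $|\tilde\xi|\le2\gamma x$. Since $(|t|-2)_+\le t^2/8$, we have $|\xi_e-\tilde\xi_e|\le\gamma x_e(A^\top d)_e^2/8$. For $z\in[0,2]^V$,
$$\mathcal L_0(\bar x-\tilde\xi,z)=\mathcal L_0(\bar x,y)-s(y)\cdot\tilde\xi+(z-y)\cdot\Big(A(\xi-\tilde\xi)+\frac{\gamma G}M\,m\circ d\Big).$$
Use (5), $\|z-y\|_\infty\le2$ and $2|t|\le t^2/2+2$ to obtain
$$P(\bar x-\tilde\xi)\le\mathcal L_0(\bar x,y)+\tfrac\gamma2Q(d)+4\gamma G.\tag{10}$$
Put $x'=(\bar x-\tilde\xi+2\gamma x)/(1+2\gamma)$. Then $x'\ge\bar x/2\ge\chi/2$. By (5), $P(x')\ge P(x)-G$, so convexity of $P$ gives $P(x')\le P(\bar x-\tilde\xi)+2\gamma G$.

Combining this with (7)–(10),
$$\operatorname{gap}(x',y')+\lambda\cdot\psi'\le\sigma\|\chi\|_1+G/200 .$$
Both terms on the left are nonnegative. By (b), $\sigma\|\chi\|_1\le G/8$, which proves (a). Under the hypothesis of (d), $G\omega(Z)/(48M)\le\lambda\cdot\psi'\le G/100$, which proves (d). ∎

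We choose $F$ by a cut-matching game (Khandekar, Rao and Vazirani, 2009), with the entropy potential of Khandekar, Khot, Orecchia and Vishnoi (2007).

**Lemma 7.** Fix $x,y,G,\sigma,\omega$ as in Lemma 6. With high probability, $O(L)$ calls to that lemma suffice to reach a last call whose sets $F,Z$ satisfy $\omega(Z)\le M/2$ and
$$\frac1\sigma\sum_{e\notin F}\phi_e(A^\top z)_e^2\le O(L)\,\frac MG\sum_{\text{calls}}\sum_ex'_e(A^\top z)_e^2\tag{11}$$
for all $z$ and all $\phi\ge0$ with $A\phi\le m$.

*Proof.* We build a random walk on $V_0$ that starts from $\omega/(4M)$ and preserves this law. Let $\mu_u$ be the law of its starting point, given that it is now at $u$. Initially $\mu_u$ is the point mass at $u$.

In each round, choose $F$ to contain every column $uv$ with $\mathrm{TV}(\mu_u,\mu_v)>1/2$ and none with $\mathrm{TV}(\mu_u,\mu_v)<1/8$. Here $\mathrm{TV}$ is half the $\ell_1$ distance. Call Lemma 6, and stop if $\sigma\|\chi\|_1\le G/200$. In that case (d) gives $\omega(Z)\le M/2$.

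Otherwise $\hat\chi=16M\sigma\chi/G$ has degrees at most $\omega$ and total mass above $2M/25$. Extend the walk by one step, moving from $u$ to $v$ with probability $\hat\chi_{uv}/(2\omega_u)$. The laws become
$$\mu_u+\sum_v\frac{\hat\chi_{uv}}{2\omega_u}(\mu_v-\mu_u).$$
This recursion is linear, so we need not store the laws. Applying it to $O(L)$ fresh Cauchy vectors and using (F2) selects $F$ in work $\widetilde O(E)$ and depth $\widetilde O(1)$.

Let $\mathrm{Ent}$ denote Shannon entropy. By concavity and Pinsker's inequality, a step raises $\sum_u\omega_u\mathrm{Ent}(\mu_u)$ by at least
$$\sum_{uv}\hat\chi_{uv}\Big(2\,\mathrm{Ent}\big(\tfrac{\mu_u+\mu_v}2\big)-\mathrm{Ent}(\mu_u)-\mathrm{Ent}(\mu_v)\Big)\ge\sum_{uv}\hat\chi_{uv}\mathrm{TV}(\mu_u,\mu_v)^2\ge\frac M{800}.$$
The sum never exceeds $4M\log|V_0|$, so the walk has $k=O(L)$ steps.

To prove (11), let $\zeta$ equal $z$ on one side of the graph, $-z$ on the other, and $0$ at vertex $0$. Then $|(A^\top z)_{uv}|=|\zeta_u-\zeta_v|$. Put $\mathcal E_u=\sum_o\mu_u(o)(\zeta_u-\zeta_o)^2$. If $uv\notin F$, the two laws share mass at least $1/2$, so $(\zeta_u-\zeta_v)^2\le4(\mathcal E_u+\mathcal E_v)$. Therefore
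$$\sum_{e\notin F}\phi_e(A^\top z)_e^2\le4\sum_u\omega_u\mathcal E_u\le4k\sum_{\text{steps}}\sum_e\hat\chi_e(A^\top z)_e^2 .$$
The last inequality is Cauchy–Schwarz along the walk. Finally, $\hat\chi\le32M\sigma x'/G$. ∎

**Theorem 8.** For moderate $\delta<1$, a fractional matching of weight within $\delta M$ of the maximum can be found, with high probability, in depth $\widetilde O(\delta^{-1/2})$ and work $\widetilde O(E\delta^{-1/2})$.

*Proof.* The pair $x=0$, $y=\mathbf 1$ is central at level $M$, and $s(y)\ge1$. Suppose $(x,y)$ is central at level $G=2^{-j}M>\delta M$, with $s(y)\ge8^{-j}$. We construct a central pair at level $G/2$.

*Trials.* Put $K=3j+3$ and $R=\lceil6\log_2|V_0|\rceil$. For each scale $\sigma=2^{-k}$ with $0\le k<K$, apply Lemma 7 $R$ times, always from $(x,y)$. Call each application a *trial*.

We choose $\omega$ by iterative reweighting, as in Clarkson (1995). At each scale start with $\pi=\mathbf 1$, use $\omega=m+2M\pi/\pi(V_0)$, and double $\pi$ on $Z$ after each trial. Since $\omega(Z)\le M/2$, a trial multiplies $\pi(V_0)$ by at most $5/4$. The number of trials in which a given vertex lies in $Z$ is thus at most
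$$\log_2|V_0|+R\log_2(5/4)<R/2 .$$
So at every scale, each column has both ends outside $Z$ in some trial. In that trial it either lies outside $F$ or is *separated*, meaning that the last call has $s_e(y')\ge\sigma/3$.

*The new pair.* Let $B=O(L^3)$ be the total number of calls to Lemma 6, and put
$$(x^{\rm new},y^{\rm new})=\frac18(x,y)+\frac7{8B}\sum_{\text{calls}}(x',y').$$
By convexity its gap is at most $G/2$, and $s(y^{\rm new})\ge2^{-K}$.

For a column $e$, let $k(e)$ be the least index at which it is separated, or $K$ if there is none. Then $s_e(y^{\rm new})\ge2^{-k(e)}/(4B)$. Consider the left side of (6) for the new pair.

- Columns with $k(e)=0$ contribute at most $8B\sum_vm_vz_v^2$.
- Every other column lies outside $F$ in a trial of scale $\sigma=2^{1-k(e)}$, and $1/s_e(y^{\rm new})\le8B/\sigma$. Sum (11) over all trials and use $\sum_{\text{calls}}x'\le2Bx^{\rm new}$. These columns contribute at most $O(LB^2)(M/G)\sum_ex_e^{\rm new}(A^\top z)_e^2$.

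Hence (6) holds at level $G/2$ with $\Lambda=O(L^7)$. This estimate does not involve the previous value of $\Lambda$, so one value serves for all levels.

*Conclusion.* After $O(L)$ levels, $\operatorname{gap}(x,y)\le\delta M$. Drop the loops and scale down the edges at overloaded vertices. This loses weight at most $\|(Ax-m)_+\|_1$, so the remaining weight is at least $-P(x)\ge m\cdot y-\delta M$. By (5), $m\cdot y$ is at least the maximum weight. ∎

### 3.5 Preconditioned Gradient Method for UOT

**Algorithm Description:** With $\tau=S=1$, put
$$H=\min\{\varepsilon^{1/3}/10,\ 3\|C\|_\infty+\varepsilon\}.$$
We speak of Case I when the first term attains the minimum, and of Case II otherwise.

> **Algorithm 1**
>
> 1. **Localize.** In Case I, apply Lemma 5 with accuracy $H/2$ and $\Pi$ the all-ones matrix, and let $\bar z$ be the potential of the output. In Case II, let $\bar z$ equal $\frac12\log(\beta/\alpha)$ on rows and $\frac12\log(\alpha/\beta)$ on columns.
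> 2. **Linearize.** Put $l_v=a_ve^{\bar z_v-3H}$ and $m_v=a_ve^{\bar z_v+3H}$. Cut $[l_v,m_v]$ into $J=\lceil5H/\sqrt\varepsilon\,\rceil$ equal segments.
> 3. **Build a matching instance.** Give $v$ capacity $m_v$. Give edge $ij$ weight $6H-s_{ij}(\bar z)$, and omit it if this is negative. For each segment of $v$, attach a leaf whose capacity is the segment's length. The edge to this leaf has weight $\mathrm{sl}-(\bar z_v-3H)$, where $\mathrm{sl}$ is the secant slope of $\mathbf{KL}(\cdot\|a_v)$ on the segment.
> 4. **Match.** Divide the weights by $8H$ and apply Theorem 8 with $\delta=\varepsilon/(32H)$. Let $\tilde X$ be the flow on the edges $ij$.
> 5. **Repair.** In Case I, apply Lemma 5 with $\Pi$ equal to $\tilde X$ plus a small moderate constant in every entry. In Case II, use (F3) to move the marginals into the intervals $[l_v,m_v]$.
> 6. **Sparsify** the plan as in Appendix A.

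**Complexity Analysis:** We state the result in the original units.

**Theorem 9.** Let $\mathbf a,\mathbf b>0$, $C\ge0$, $\tau>0$ and $0<\varepsilon<\tau S$. Put
$$\mathcal T=1+\min\Big\{\Big(\frac{\tau S}\varepsilon\Big)^{1/3},\ \Big(\frac{\|C\|_\infty S}\varepsilon\Big)^{1/2}\Big\}.$$
With high probability, an $\varepsilon$-approximate plan with $O(nL)$ nonzero entries can be computed in depth $\widetilde O(\mathcal T)$ and work $\widetilde O(\mathcal T(n^2+n\mathcal T))$.

*Proof.* Normalize as in Section 3.1.

*Localization.* We claim that $\|\bar z-z^*\|_\infty\le H$. In Case I this follows from Lemmas 4 and 5.

In Case II, every row and column contains an entry of zero slack, so $z^*$ varies by at most $\|C\|_\infty$ on each side. Put $\mu=\|X^*\|_1$. The row potentials are then within $\|C\|_\infty$ of $\log(\mu/\alpha)$, and the column potentials are within $\|C\|_\infty$ of $\log(\mu/\beta)$. An entry of zero slack gives $|\log(\mu^2/(\alpha\beta))|\le3\|C\|_\infty$. Hence $\|\bar z-z^*\|_\infty\le\frac52\|C\|_\infty\le H$.

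In particular, $r_v^*\in[l_v,m_v]$ and $\sum_vm_v\le e^{4H}\le2$.

*The matching instance.* Let $h_v$ equal $\mathbf{KL}(\cdot\|a_v)$ on $[l_v,m_v]$, continued by its tangent lines outside this interval. Put
$$f_H(X)=\langle C,X\rangle+\sum_vh_v(r_v).$$
At $X^*$ this convex function has the same value and gradient as $f$, so its minimum is $\mathbf{UOT}$.

Let $\hat f$ be obtained by replacing each $h_v$ by its secants on the segments. The second derivative of $h_v$ is at most $1/l_v\le2/m_v$, and each segment has length at most $6Hm_v/J$. Thus
$$0\le\hat f-f_H\le\sum_v9H^2m_v/J^2\le\varepsilon .$$

All weights lie in $[0,8H]$, and the total capacity is at most $4$. No edge in the support of $X^*$ is omitted, because there $s_{ij}(\bar z)\le2H$.

Let $X$ be a plan on the retained edges with $AX\le m$. The best use of the remaining capacity $m_v-r_v$ is to fill the segments above $r_v$, since they have the largest weights. The weight of this best extension of $X$ is a constant minus $\hat f(X)$. Theorem 8 therefore gives
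$$f_H(\tilde X)\le\hat f(\tilde X)\le\hat f(X^*)+\varepsilon\le\mathbf{UOT}+2\varepsilon.\tag{12}$$
This does not yet bound $f(\tilde X)$, because some marginals may lie far below $l_v$.

*Repair in Case I.* The function $f_H$ is $O(L)$-Lipschitz in $\ell_1$, so the added constant can be chosen with $f_H(\Pi)\le\mathbf{UOT}+3\varepsilon$. By Lemma 4, the potential of $X^\theta$ is within $2H$ of $\bar z$. So $f$ and $f_H$ have the same value and gradient at $X^\theta$. It follows that $X^\theta$ also minimizes $f_H+\theta\mathbf{KL}(\cdot\|\Pi)$, and
$$f(X^\theta)=f_H(X^\theta)\le f_H(\Pi)\le\mathbf{UOT}+3\varepsilon .$$
The negligible error in Lemma 5 adds at most $\varepsilon$.

*Repair in Case II.* Put $r=A\tilde X$ and $\Gamma=\sum_v(l_v-r_v)_+$. The difference $f_H(\tilde X)-\mathbf{UOT}$ equals $s(z^*)\cdot\tilde X$ plus the Bregman divergences of the $h_v$ at $r_v^*$. Below $l_v$ we have $h_v'\le z_v^*-2H$, so this difference is at least $2H\Gamma$. By (12), $\Gamma\le\varepsilon/H$.

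Let $t$ be the largest of $\|\tilde X\|_1$ and the two side totals of $l$. Then $t\le\|\tilde X\|_1+\Gamma$, and on each side $t$ lies between the totals of $l$ and $m$. Raise $r$ to $\max\{r,l\}$. Then move each side linearly towards $l$ or $m$ until its total is $t$. The result $r'$ lies in $[l,m]$ and satisfies $\|r'-r\|_1\le3\Gamma$.

By (F3) we get $Y$ with marginals $r'$ and $\|Y-\tilde X\|_1\le6\Gamma$. Since $\bar z_i+\bar z_j=0$, the function $f_H$ is $7H$-Lipschitz in $\ell_1$. Hence $f(Y)=f_H(Y)\le\mathbf{UOT}+44\varepsilon$.

*Cost.* Step 4 has depth $\widetilde O(\sqrt{H/\varepsilon})=\widetilde O(\mathcal T)$, on a graph with $O(n^2+nJ)$ edges, where $J=O(\mathcal T)$. In Case I, Steps 1 and 5 have depth $\widetilde O(1/H)=\widetilde O(\sqrt{H/\varepsilon})$. All other steps have depth $\widetilde O(1)$. Step 6 adds at most $\varepsilon$ to the objective. ∎

If $\mathcal T>\sqrt n$, we use the interior point method of Appendix B instead. This gives a single bound for all accuracies.

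**Corollary 10.** With high probability, an $\varepsilon$-approximate plan with $\widetilde O(n)$ nonzero entries can be computed in $\widetilde O(\min\{\mathcal T,\sqrt n\})$ iterations, each of work $\widetilde O(n^2)$ and depth $\widetilde O(1)$.

Up to logarithmic factors, this is never more than the square root of the bound for GEM-UOT.

**Table 1:** Iteration counts for UOT, up to logarithmic factors.

| Algorithm | Iterations | At $\varepsilon=\tau S/n$ |
|---|---|---|
| Sinkhorn (Pham et al., 2020) | $\tau S/\varepsilon$ | $n$ |
| GEM-UOT (Nguyen et al., 2023) | $S\kappa$ | at least $n$ |
| Accelerated entropic UOT | $(\tau S/\varepsilon)^{1/2}$ | $n^{1/2}$ |
| Interior point (van den Brand et al., 2025; Appendix B) | $n^{1/2}$ | $n^{1/2}$ |
| **Theorem 9** | $\mathcal T$ | at most $n^{1/3}$ |

## 4 Approximability of Standard OT

For probability vectors $\mathbf a,\mathbf b$, let $\mathbf{OT}$ be the least cost of a plan with exactly these marginals. Nguyen et al. (2023) recover such a plan from UOT with large $\tau$. Theorem 8 applies to it directly.

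**Corollary 11.** Let $0<\varepsilon<\|C\|_\infty$. With high probability, a plan with marginals $\mathbf a,\mathbf b$ and cost at most $\mathbf{OT}+\varepsilon$ can be computed in depth $\widetilde O(\sqrt{\|C\|_\infty/\varepsilon})$ and work $\widetilde O(n^2\sqrt{\|C\|_\infty/\varepsilon})$. Here $L=1+\log(\kappa\|C\|_\infty/\varepsilon)$.

*Proof.* Apply Theorem 8 with capacities $\mathbf a,\mathbf b$, weights $1-C_{ij}/\|C\|_\infty$ and $\delta=\varepsilon/(2\|C\|_\infty)$. If capacity remains, add the outer product of the row and column deficits, divided by their common total. This makes the marginals exact and does not lower the weight. A plan $X$ with exact marginals has weight $1-\langle C,X\rangle/\|C\|_\infty$, which gives the claim. ∎

## 5 Conclusion

UOT can be solved in $\widetilde O((\tau S/\varepsilon)^{1/3})$ parallel iterations, with only polylogarithmic dependence on the smallest mass. The entropic problem localizes the potentials and repairs the marginals, while a Laplacian-preconditioned matching solver supplies the accuracy. The logarithmic factors are large, and we make no claim about practical speed. We leave open whether this depth can be reached with total work $\widetilde O(n^2)$, and whether $o(\sqrt n)$ iterations suffice at every inverse-polynomial accuracy.

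## APPENDIX

### A Sparsifying a Plan

We use bitwise flow rounding in the manner of Cohen (1995). Round the entries down to multiples of a small moderate unit, so that $f$ changes by at most $\varepsilon$. In this unit they are integers of $O(L)$ bits. Process the bits from the lowest upwards.

At bit $k$, take the graph of entries in which this bit is set, and a spanning forest of it. Some subset of the forest has the same degree parities as the whole graph. Removing that subset leaves a union of closed trails, each of even length because the graph is bipartite. Along each trail, alternately add and subtract $2^k$, choosing the direction that does not increase the cost.

This preserves the marginals, nonnegativity and all lower bits. Afterwards fewer than $2n$ entries have bit $k$ set, so $O(nL)$ entries are nonzero at the end. Spanning forests, subtree parities and Euler partitions all take nearly linear work and polylogarithmic depth.

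### B The Interior Point Bound for UOT

This appendix combines known results. Van den Brand et al. (2025) solve minimum-cost flow on $k$ vertices and $E$ arcs, with polynomially bounded integer data, in work $\widetilde O(E+k^{3/2})$ and depth $\widetilde O(\sqrt k)$, with high probability. Standard cost and capacity scaling extends this to $O(L)$-bit data at a factor $L^{O(1)}$. Convex costs are handled by scaling in the style of Hochbaum and Shanthikumar (1990), as follows.

Normalize as in Section 3.1, and choose a power of two $\zeta\in(\varepsilon/(8n),\varepsilon/(4n)]$. Let $g_v$ interpolate $\mathbf{KL}(\cdot\|a_v)$ linearly at the multiples of $\zeta$ in $[0,1]$. Each interpolation error is at most $\zeta$, so the resulting objective $\tilde f$ satisfies $f\le\tilde f\le f+\varepsilon/2$.

Given a plan with entries in $\zeta\mathbb Z$ and marginals $r\le1$, let $\hat g_v\ge g_v$ interpolate $g_v$ only at $0$, $1$, $r_v$ and the points $r_v\pm2^k\zeta$ in $[0,1]$. For $r_v+h\in[0,1]$,
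$$\hat g_v(r_v+h/2)-g_v(r_v)\le\tfrac12\big(g_v(r_v+h)-g_v(r_v)\big).$$
This is an equality if $|h|\le\zeta$. Otherwise a breakpoint lies between $r_v+h/2$ and $r_v+h$, and convexity gives the inequality. Hence minimizing the objective built from the $\hat g_v$ at least halves the gap in $\tilde f$.

That minimization is a minimum-cost circulation problem with $O(n)$ vertices, $n^2+O(nL)$ arcs and capacities in $\zeta\mathbb Z$. Rounding its costs to multiples of $\varepsilon/48$ adds error at most $\varepsilon/8$. Starting from $X=0$, after $O(L)$ rounds the gap in $\tilde f$ is at most $\varepsilon/2$. Appendix A then sparsifies the plan.
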